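\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{assumption}[lem]{Assumption}
\newcommand{\argmin}{\mathop{\rm arg~min}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\begin{document}
\title{The $l_q$ consistency without Sparsity for Cox's Proportional Hazards Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox's model is considered when the dimension $p$ is much larger than the sample size $n$ and the coefficient vector is only assumed to be bounded in $l_2$. For independent bounded covariates with unknown laws, and censoring that does not depend on them, we construct an iterated Dantzig selector whose $l_q$ error is of order $(\log p/n)^{1/2-1/q}$ for $2<q\le\infty$. This rate is minimax, and consistency is impossible for $q\le2$. Any given coefficient can be estimated at the rate $n^{-1/2}$ if $\log p\le n^\zeta$ for some $\zeta<1$, but not if $\log p$ exceeds a constant multiple of $n$. The $l_q$ rates extend to known linear mixtures of independent covariates. In the same setting, the ordinary Dantzig selector is inconsistent in every $l_q$ norm.
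\end{abstract}

\section{Introduction}
In the model of Cox (1972), an individual with covariates $Z\in\mathbb{R}^p$ has the hazard $\alpha_0(t)\exp(Z^T\beta_0)$. When $p\gg n$, the vector $\beta_0$ is usually estimated by LASSO (Tibshirani (1997), Huang {\it et al}.\ (2013)) or by the Dantzig selector of Cand\`es and Tao (2007). Antoniadis {\it et al}.\ (2010) adapted the latter to this model as
\begin{equation}\label{ds}
\hat\beta^{DS}:=\argmin\{\|\beta\|_1:\|U_n(\beta)\|_\infty\le\gamma\},
\end{equation}
where $U_n$ is the gradient of the log partial likelihood divided by $n$. Fujimori and Nishiyama (2016) showed that (\ref{ds}) is $l_q$ consistent for all $q\ge1$ when the number of non-zero coefficients is fixed. Their bounds grow exponentially with $\|\beta_0\|_1$. Later work with $p\gg n$ also relies on sparsity (Fang {\it et al}.\ (2017), Yu {\it et al}.\ (2021), Fan {\it et al}.\ (2026), Nishiyama (2026)). Dense coefficients are treated by Ye {\it et al}.\ (2022), for Gaussian covariates and $p$ proportional to $n$.

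We ask what remains of $l_q$ consistency when sparsity is dropped and only $\|\beta_0\|_2\le R$ is assumed. In linear regression with known covariance, effects that are too small to detect merely add to the noise, and every coefficient can still be estimated at the rate $n^{-1/2}$ (Bradic {\it et al}.\ (2022), Theorem 1). In Cox's model such effects act as a frailty. They destroy the proportionality of the hazards and attenuate the other coefficients by a factor that does not tend to one (Struthers and Kalbfleisch (1986)). The law of this frailty is unknown, and with an unknown frailty law the information is singular even for a Weibull baseline (Hahn (1994), Ishwaran (1996)). Horowitz (1999) obtained a rate close to $n^{-2/5}$. The rate $n^{-1/2}$ has been obtained for suitable parametric baselines (Ridder and Woutersen (2003)) and for parametric frailties (Kosorok {\it et al}.\ (2004)).

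We show that the rates of linear regression are nevertheless attainable, with an arbitrary baseline hazard. Put $\lambda:=\sqrt{\log p/n}$. For independent covariates and independent censoring, the results are as follows.
\begin{itemize}
\item An iterated Dantzig selector satisfies $|\hat\beta_j-\beta_{0j}|\le\min\{|\beta_{0j}|,K\lambda\}$ for all $j$ simultaneously (Theorem \ref{main}). For $n^2\le p\le e^n$, the resulting $l_q$ rate $\lambda^{1-2/q}$ is minimax. For $p\ge n^2$, uniform $l_q$ consistency is possible if and only if $q>2$ and $\log p=o(n)$ (Theorem \ref{lower}).
\item Any given coefficient can be estimated at the rate $n^{-1/2}$ if $\log p\le n^\zeta$ with $\zeta<1$ (Theorem \ref{rootn}). No estimator does so if $\log p\ge Kn$ (Theorem \ref{lower}).
\item The first upper bound extends to known linear mixtures of independent variables, including all Gaussian designs with known nonsingular covariance (Theorem \ref{corr}).
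\end{itemize}
Our conditions on the design and the censoring are stronger than those used under sparsity. Proposition \ref{fail} shows that neither can simply be removed, and that (\ref{ds}) is inconsistent in our setting.

The main step is Lemma \ref{key}. No $l_2$ consistent estimate of $\beta_0$ exists, but the law of the frailty can be recovered from a shrunken $l_\infty$ estimate and finitely many moments, with an error that is linear in the errors of these inputs. The moments may be poorly identified. This matters little, because their effect on the $j$-th equation is proportional to $|\beta_{0j}|$, and so is the signal about them in that equation. These two facts give a contraction whose constants do not depend on $p$.

Several ingredients are borrowed. Identification from short durations is due to Elbers and Ridder (1982). Splitting a linear form into large terms and a nearly Gaussian remainder is familiar from polygenic models (Zhou {\it et al}.\ (2013)) and from the Chow parameters problem (O'Donnell and Servedio (2011)). Iterated bias correction by a fitted model appears in Kuk (1995). Lemma \ref{key} uses Lindeberg's replacement method and an expansion of Edgeworth type.

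Section 2 describes the model and the estimator. Section 3 contains the deterministic approximation results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. We write $\|\cdot\|_q$ for the $l_q$ norm, and $\|e\|_{(l)}$ for the largest supremum norm of $e,e',\dots,e^{(l)}$. We assume $p\ge3$.

\section{Model set up and estimation procedure}
\subsection{Model set up}
Let $T$ be the survival time and $C\le\tau$ the censoring time. The data are $n$ independent copies $(X_i,D_i,Z_i)$ of $(X,D,Z)$, where $X=\min\{T,C\}$ and $D=1_{\{T\le C\}}$. Given $Z=(Z^1,\dots,Z^p)^T$, the hazard of $T$ is $\alpha_0(t)\exp(Z^T\beta_0)$, with $\alpha_0$ unknown and integrable on $[0,\tau]$. Everything may depend on $n$ except the constants $K_1,R\ge1$ below.

\begin{assumption}\label{as}
\begin{description}
\item[$(i)$] $Z^1,\dots,Z^p$ are independent, with variances at least $1/K_1$. For each $j$, either $(a)$ $|Z^j|\le K_1$ and the law of $Z^j$ is unknown, or $(b)$ $E\exp\{(Z^j/K_1)^2\}\le2$ and the law is known.
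\item[$(ii)$] $\|\beta_0\|_2\le R$.
\item[$(iii)$] $C$ is independent of $(T,Z)$, and $P(D=1)\ge1/K_1$.
\end{description}
\end{assumption}

Our procedure is invariant under translations of $Z$, so we replace $Z$ by $Z-EZ$ in the analysis. Let $P_j$ be the law of the centered $Z^j$. For real $b$ and complex $z$, put
\begin{gather*}
\psi_j(b):=\log\int e^{bx}dP_j(x),\\
f_j(z,b):=\int e^{z\{bx-\psi_j(b)\}}dP_j(x),\qquad
g_j(z,b):=\int xe^{z\{bx-\psi_j(b)\}}dP_j(x).
\end{gather*}
Let $\hat P_j$ be the centered empirical law of $Z^j$ in case $(a)$, and $P_j$ in case $(b)$. It defines $\hat\psi_j,\hat f_j,\hat g_j$ in the same way. Let $\omega_j$ be the $L^1$ Wasserstein distance between $\hat P_j$ and $P_j$.

The normalized relative risk is $r:=e^{Z^T\beta_0}/Ee^{Z^T\beta_0}$. Thus $P(T>t\mid Z)=e^{-\Lambda(t)r}$ for a continuous nondecreasing $\Lambda$. With $V_j(z):=\prod_{i\ne j}f_i(z,\beta_{0i})$, independence gives
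\[
\Phi_0(z):=Er^z=f_j(z,\beta_{0j})V_j(z),\qquad
\Psi_j(z):=E[Z^jr^z]=g_j(z,\beta_{0j})V_j(z).
\]
For an entire function $\Phi$ of polynomial growth on vertical strips, define
\[
\cT\Phi(s):=-\frac1{2\pi}\int_{\mathbb{R}}\Gamma(-z)s^z\Phi(z)\,dy,\qquad z=\tfrac12+\mathrm{i}y,\quad s\ge0.
\]
By Mellin inversion, $\cT$ maps $z\mapsto x^z$ to $s\mapsto1-e^{-sx}$. When $\Phi(1)=1$, we define
\[
\cG[\Phi,\Psi]:=\cT\Psi\circ(\cT\Phi)^{-1}
\]
on a right neighborhood of $0$; see Lemma \ref{curve}. Put $G_j:=\cG[\Phi_0,\Psi_j]$, $G:=(G_1,\dots,G_p)^T$ and $F(t):=P(T\le t)$. Fubini's theorem gives $F(t)=\cT\Phi_0(\Lambda(t))$ and
\begin{equation}\label{obs}
E[Z1_{\{T\le t\}}]=G(F(t)).
\end{equation}

\subsection{Estimation procedure}
Fix an integer $k\ge2$ and put $L:=k(k-1)$. The choice $k=L=2$ is enough for the $l_q$ rates. The procedure also uses a small constant $h>0$, a large constant $K_2$, and tolerances $\gamma_1,\dots,\gamma_p\ge1/n$.

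Let $\hat H$ be the Nelson--Aalen estimator computed without covariates. For $l=1,\dots,L$, let $\hat t_l$ be the first time at which $\hat H\ge-\log(1-lh)$, and put
\[
y_l:=(1-lh)\{\bar Z-\bar Z(\hat t_l)\}\in\mathbb{R}^p.
\]
Here $\bar Z$ is the average of all $Z_i$, and $\bar Z(t)$ is the average of those with $X_i>t$. By (\ref{obs}), $y_l$ estimates $G(lh)$.

Next we define a working model for the frailty. Let $\bar m$ be a constant, depending on $K_1,R,k$ only, such that $\Phi_0(l)\le\bar m$ for $l\le L$; see (\ref{b2}). Take $J\subset\{1,\dots,p\}$, $b\in\mathbb{R}^p$ and $m=(m_2,\dots,m_L)\in[1,\bar m]^{L-1}$, and set $m_0=m_1=1$. Put
\[
v:=\Big\{\log m_2-\sum_{i\in J}\log\hat f_i(2,b_i)\Big\}_+,\qquad
B(z):=e^{vz(z-1)/2}\prod_{i\in J}\hat f_i(z,b_i).
\]
Define $\hat V[J,b,m]:=B\Pi$, where $\Pi$ is the polynomial of degree at most $L$ with $B(l)\Pi(l)=m_l$ for $l=0,\dots,L$. The product describes the detected effects, the exponential describes a Gaussian remainder, and $\Pi$ corrects its higher cumulants.

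A {\it state} consists of $b\in\mathbb{R}^p$ and one vector $m^j\in[1,\bar m]^{L-1}$ for each $j$. It determines
\[
\hat V_j:=\hat V[\{j\}^c,b,m^j],\qquad
\hat G_j:=\cG[\hat f_j(\cdot,b_j)\hat V_j,\ \hat g_j(\cdot,b_j)\hat V_j].
\]
By Lemma \ref{curve}, $\hat G_j'(0)=\hat\psi_j'(b_j)$. For $2\le l\le L$, the derivative $\hat G_j^{(l)}(0)$ depends on the state only through $b_j,m^j_2,\dots,m^j_l$, and is affine in $m^j_l$.

Start from $b=0$ and $m^j_l=1$. Put $\eta_j(\nu):=K_2\gamma_j+2^{-\nu}$. In round $\nu=1,\dots,\lceil\log_2n\rceil$, do the following.
\begin{enumerate}
\item For each $j$, let $I_j$ be the polynomial of degree at most $L$ with $I_j(0)=0$ and $I_j(lh)=y_l^j-\hat G_j(lh)$ for $l=1,\dots,L$. Put $w_{jl}:=(\hat G_j+I_j)^{(l)}(0)$.
\item Replace $b$ by the Dantzig selector
\[
\argmin\{\|b\|_1:\ |\hat\psi_j'(b_j)-w_{j1}|\le\eta_j(\nu)\text{ for all }j\}.
\]
\item For each $j$, and for $l=2,\dots,L$ in turn, choose $m^j_l\in[1,\bar m]$ to minimize $|\hat G_j^{(l)}(0)-w_{jl}|$, using the updated $b_j,m^j_2,\dots,m^j_{l-1}$.
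\end{enumerate}
The estimator $\hat\beta$ is the final $b$. If some quantity is undefined, we put $\hat\beta=0$. Since $\hat\psi_j'$ is increasing, the feasible set in Step 2 is a box. Each round therefore calls only for one-dimensional integrals and monotone equations in one variable.

\section{Approximation by the working model}
In Sections 3 and 4, $K$ and $c$ denote positive constants that depend only on $K_1,R,k$. In particular, they do not depend on $h$ or $K_2$. We write $\Phi=\cO(a)$ if
\[
|\Phi(z)|\le Ka(1+|z|)^K\qquad\text{for }0\le\mathrm{Re}\,z\le L+3.
\]
In this section we assume that $\max_j\omega_j\le c$, with $c$ so small that each $\hat P_j$ has variance at least $1/(2K_1)$.

The laws $P_j$ are uniformly sub-Gaussian. Hence the $\psi_j$ are analytic and uniformly bounded on a complex disc $|x|\le2c_0$, and
\begin{equation}\label{b1}
c\le\psi_j''(x)\le K,\quad|\psi_j'''(x)|\le K\qquad\text{for real }|x|\le(L+3)R.
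\end{equation}
For the lower bound, take independent $Y,Y'\sim P_j$ and write $2e^{2\psi_j(x)}\psi_j''(x)=E[(Y-Y')^2e^{x(Y+Y')}]$. By the Cauchy--Schwarz inequality, the product of these expectations at $x$ and $-x$ is at least $4\,\mathrm{Var}(Y)^2$. For $|b|\le R$ and $z$ in the strip, we also have
\begin{equation}\label{b2}
|f_j(z,b)|\le f_j(\mathrm{Re}\,z,b)\le e^{Kb^2},\quad
g_j=\cO(|b|),\quad \partial_b^if_j,\ \partial_b^ig_j=\cO(1)\ \ (i\le2).
\end{equation}
The same bounds hold with hats. Moreover,
\begin{equation}\label{b3}
\hat f_j-f_j=\cO(b^2\omega_j),\qquad\hat g_j-g_j=\cO(|b|\omega_j).
\end{equation}
Only case $(a)$ needs an argument. The functions $x^ie^{zbx}$, $i\le3$, have Lipschitz constants $\cO(1)$ on $[-2K_1,2K_1]$, so $\partial_b^2(\hat f_j-f_j)$ and $\partial_b(\hat g_j-g_j)$ are $\cO(\omega_j)$. At $b=0$ we have $f=1$, $\partial_bf=0$ and $g=0$ for every centered law. Taylor's formula gives (\ref{b3}).

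The first lemma describes how a curve depends on its two transforms.

\begin{lem}\label{curve}
Let $\Phi,\tilde\Phi,\Psi,\tilde\Psi$ be entire. Suppose that $\Phi(1)=\tilde\Phi(1)=1$, that $\Phi,\tilde\Phi=\cO(1)$, and that
\[
\Psi=\cO(a_0),\qquad\Phi-\tilde\Phi=\cO(a_1),\qquad\Psi-\tilde\Psi=\cO(a_2).
\]
Then both curves are defined on an interval $[0,h_0]$ with $h_0\ge c$, and on it
\[
\|\cG[\Phi,\Psi]-\cG[\tilde\Phi,\tilde\Psi]\|_{(L+1)}\le K(a_2+a_0a_1).
\]
The curve $\cG=\cG[\Phi,\Psi]$ satisfies $\cG(0)=0$, $\cG'(0)=\Psi(1)$ and, for $2\le l\le L$,
\begin{equation}\label{der}
\cG^{(l)}(0)=(-1)^{l-1}\{\Psi(l)-\Psi(1)\Phi(l)\}+\sum_{i=1}^{l-1}\Psi(i)\,\mathcal{Q}_{li}(\Phi(2),\dots,\Phi(l-1)),
\end{equation}
where the $\mathcal{Q}_{li}$ are universal polynomials.
\end{lem}
\begin{proof}
The Gamma function decays exponentially on vertical lines. Moving the line of integration across the poles $1,\dots,L+2$ gives
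\[
\cT\Phi(s)=\sum_{l=1}^{L+2}\frac{(-1)^{l-1}\Phi(l)}{l!}s^l-\frac1{2\pi}\int_{\mathrm{Re}\,z=L+5/2}\Gamma(-z)s^z\Phi(z)\,dy.
\]
We may differentiate $L+2$ times under the integral. Thus any entire $\Phi=\cO(a)$ satisfies $\|\cT\Phi\|_{(L+2)}\le Ka$ on $[0,1]$, and $(\cT\Phi)^{(l)}(0)=(-1)^{l-1}\Phi(l)$ for $1\le l\le L+2$.

It follows that $\cT\Phi$ and $\cT\tilde\Phi$ have derivatives at least $1/2$ on some $[0,2h_0]$ with $h_0\ge c$. Their inverses exist on $[0,h_0]$ and differ by at most $Ka_1$. Each derivative of $\cG$ of order at most $L+1$ is a linear combination of derivatives of $\cT\Psi$, evaluated at the inverse. The coefficients are polynomials in $1/(\cT\Phi)'$ and the derivatives of $\cT\Phi$, and no order exceeds $L+1$. So replacing $\tilde\Psi$ by $\Psi$ costs $Ka_2$, and then replacing $\tilde\Phi$ by $\Phi$ costs $Ka_0a_1$. Formula (\ref{der}) follows by induction from Fa\`a di Bruno's formula applied to $\cT\Psi=\cG\circ\cT\Phi$ at $0$.
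\end{proof}

Call $b$ {\it shrunken} if every $b_j$ lies between $0$ and $\beta_{0j}$. For such $b$, put $\delta_j:=|b_j-\beta_{0j}|$ and
\[
\Delta(b):=\sum_j|\beta_{0j}|^k\delta_j+\Big(\sum_j\beta_{0j}^2\delta_j\Big)^k+\sum_j\beta_{0j}^2\omega_j.
\]
The first two terms are at most $K\|b-\beta_0\|_\infty$, even when $\|b-\beta_0\|_2$ is not small.

\begin{lem}\label{key}
Let $b$ be shrunken, $V:=\prod_{j\in J}f_j(\cdot,\beta_{0j})$ and $\hat V:=\hat V[J,b,m]$. Then $\hat V=\cO(1)$ and
\[
\hat V-V=\cO\Big(\max_{2\le l\le L}|m_l-V(l)|+\Delta(b)\Big).
\]
\end{lem}
\begin{proof}
Sums and products run over $J$. For $v\ge0$ we have $|e^{vz(z-1)/2}|\le e^{Kv}$ on the strip, so $B=\cO(1)$. Jensen's inequality gives $B(l)\ge1$ for $l=0,\dots,L$. Hence $\Pi$ has bounded coefficients, and $\hat V=\cO(1)$.

Put $\rho_j(x):=\log f_j(2,x)=\psi_j(2x)-2\psi_j(x)$. Its derivative has the sign of $x$. Since $b$ is shrunken,
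\[
0\le v_j:=\rho_j(\beta_{0j})-\rho_j(b_j)\le K|\beta_{0j}|\delta_j.
\]
Define $\varphi_j(z):=f_j(z,b_j)e^{v_jz(z-1)/2}$ and $B^*:=\prod\varphi_j$. Then $|\varphi_j|\le\exp(K\beta_{0j}^2)$ on the strip. We first find a polynomial $\Pi^*$, of degree at most $L$ and with bounded coefficients, such that
\begin{equation}\label{edge}
V-B^*\Pi^*=\cO(\Delta(b)).
\end{equation}

Let $\chi_j(x):=\psi_j(x)-\psi_j''(0)x^2/2$. If $|z\beta_{0j}|\le c_0$, the quadratic terms cancel, and
\begin{gather*}
f_j(z,\beta_{0j})=\varphi_j(z)\exp\{\ell_j(z,\beta_{0j})-\ell_j(z,b_j)\},\\
\ell_j(z,x):=\chi_j(zx)-z\chi_j(x)-\tfrac12z(z-1)\{\chi_j(2x)-2\chi_j(x)\}.
\end{gather*}
In the term $\chi_j(zx)$, replace $\chi_j$ by its Taylor polynomial of degree $k$. The exponent $\ell_j(z,\beta_{0j})-\ell_j(z,b_j)$ then becomes a polynomial $\pi_j(z)$ of degree at most $k$, defined for all $z$. Since $|\chi_j'(x)|\le Kx^2$ for real $|x|\le2R$, its coefficients are bounded by $K\beta_{0j}^2\delta_j$. Put
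\[
\delta:=\sum\beta_{0j}^2\delta_j\le R^3,\qquad\pi:=\sum\pi_j,\qquad\Pi^*:=\sum_{i=0}^{k-1}\pi^i/i!.
\]

If $\delta(1+|z|)^k>1$, then (\ref{edge}) holds at $z$, because $V-B^*\Pi^*=\cO(1)$ and $1\le\delta^k(1+|z|)^{k^2}$. Suppose now that $\delta(1+|z|)^k\le1$, so that $\sum|\pi_j(z)|\le K$. We claim that at such $z$,
\begin{equation}\label{swap}
f_j(z,\beta_{0j})-\varphi_j(z)e^{\pi_j(z)}=\cO(|\beta_{0j}|^k\delta_j).
\end{equation}
If $|z\beta_{0j}|\le c_0$, we use that the derivative of the Taylor remainder of $\chi_j$ is at most $K|x|^k$ for $|x|\le c_0$. The exact exponent therefore differs from $\pi_j(z)$ by at most $K|z|^{k+1}|\beta_{0j}|^k\delta_j$. This quantity is bounded, since $\delta_j\le|\beta_{0j}|$, and (\ref{swap}) follows. If $|z\beta_{0j}|>c_0$, the left side of (\ref{swap}) is $\cO(\delta_j)$ by (\ref{b2}) and the bounds on $v_j$ and $\pi_j$. Multiplying this bound by $(|z\beta_{0j}|/c_0)^k>1$ proves the claim.

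Now replace the factors of $V$ one at a time. Every partial product is bounded by $\exp(KR^2+\sum|\pi_j|)\le K$, so
\[
V-B^*e^\pi=\cO\Big(\sum|\beta_{0j}|^k\delta_j\Big).
\]
At the same points, $e^\pi-\Pi^*=\cO(\delta^k)$. This proves (\ref{edge}).

Let $a:=\max_l|m_l-V(l)|+\Delta(b)$. We have $\sum v_j=\log V(2)-\sum\log f_j(2,b_j)\ge0$, so (\ref{b3}) gives $|v-\sum v_j|\le Ka$. Replacing factors again and using (\ref{b3}), we get $B-B^*=\cO(a)$. Hence $V-B\Pi^*=\cO(a)$. At $l=0,\dots,L$ this gives $B(l)|\Pi(l)-\Pi^*(l)|\le Ka$. Since $B(l)\ge1$, Lagrange interpolation yields $\Pi-\Pi^*=\cO(a)$, and so $\hat V-V=\cO(a)$.
\end{proof}

The last lemma supplies the small factor in the contraction.

\begin{lem}\label{int}
Let $h\le1$ and $e\in C^{L+1}[0,Lh]$. If a polynomial $I$ of degree at most $L$ satisfies $|I(lh)-e(lh)|\le\gamma$ for $l=0,\dots,L$, then
\[
\max_{l\le L}|I^{(l)}(0)-e^{(l)}(0)|\le K(h^{-L}\gamma+h\|e\|_{(L+1)}).
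\]
\end{lem}
\begin{proof}
Subtract from $I$ the Taylor polynomial of $e$ of degree $L$. The difference is at most $\gamma+Kh^{L+1}\|e\|_{(L+1)}$ at the nodes. By Lagrange interpolation, its $l$-th derivative at $0$ is at most $Kh^{-l}$ times this bound.
\end{proof}

\section{Main results}
We need two more lemmas. The first contains all the probability used for the upper bounds. Assumption \ref{as} is in force, and $Lh\le\min\{h_0/2,1/(4K_1)\}$.

\begin{lem}\label{prob}
For every $\epsilon>0$ there is a constant $K_\epsilon$ with the following property. For $n\ge K_\epsilon$ there is an event $\Omega_n$ of probability at least $1-\epsilon$ such that, for all $x\ge1$ and every $a$ with $\|a\|_2=1$,
\[
P\Big(\Omega_n\cap\Big\{\max_l|a^T(y_l-G(lh))|>K_\epsilon\sqrt{x/n}\Big\}\Big)\le Ke^{-x}.
\]
Moreover, $P(\omega_j>K\sqrt{x/n})\le2e^{-x}$ and $E\omega_j\le K/\sqrt n$.
\end{lem}
\begin{proof}
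In case $(a)$, $\omega_j$ is at most $4K_1$ times the Kolmogorov distance between the uncentered laws. The last assertions thus follow from the Dvoretzky--Kiefer--Wolfowitz inequality.

Choose $t_0$ with $F(t_0)=1/(2K_1)$. Since $P(D=1)\le F(t_0)+P(X>t_0)$, we have $P(X>t_0)\ge1/(2K_1)$. With probability tending to one, at least $n_1:=n/(4K_1)$ of the $X_i$ exceed $t_0$. Let $\bar N$ count the failures, let $\bar Y$ count the individuals at risk, and put $H:=-\log(1-F)$. On that event, $\hat H-H$ agrees on $[0,t_0]$ with
\[
\int_0^t1_{\{\bar Y\ge n_1\}}\bar Y^{-1}(d\bar N-\bar Y\,dH).
\]
This is a martingale in the filtration that ignores the covariates, with variance at most $K/n$. The jumps of $\hat H$ on $[0,t_0]$ are at most $1/n_1$. Doob's inequality therefore gives an event $\Omega_n$ on which, for all $l$,
\[
\hat t_l\le t_0,\qquad|F(\hat t_l)-lh|\le K/\sqrt{\epsilon n},\qquad|\mathcal{R}_l|\ge n_1,
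\]
where $\mathcal{R}_l:=\{i:X_i>\hat t_l\}$.

Fix a set $I$ and put $t_I:=\max_{i\notin I}X_i$. The event $\{\mathcal{R}_l=I\}$ is the intersection of $\{X_i>t_I\text{ for all }i\in I\}$ with an event determined by the observations outside $I$, and on it $\hat t_l=t_I$. Given this event and those observations, the $Z_i$ with $i\in I$ are therefore independent. By Assumption \ref{as} $(iii)$, each has the law of $Z$ given $T>t$, at $t=\hat t_l$.

By (\ref{obs}), this law has mean $-G(F(t))/(1-F(t))$. For $t\le t_0$ its density with respect to the law of $Z$ is at most $2$, so $a^TZ$ is sub-Gaussian under it with constant $K$. Apply Hoeffding's inequality to $a^T\bar Z$, and conditionally to $a^T\bar Z(\hat t_l)$ when $\hat t_l\le t_0$ and $|\mathcal{R}_l|\ge n_1$. It remains to replace $F(\hat t_l)$ by $lh$. This is allowed because $|a^TG'|\le2E[|a^TZ|r]\le K$ on $[0,h_0]$.
\end{proof}

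The second lemma is deterministic, so it also applies to tolerances that depend on the data. Put $\gamma_*:=\min_j\gamma_j$ and $\gamma^*:=\max_j\gamma_j$. We measure the error of a state by
\[
E_j:=|b_j-\beta_{0j}|+|\beta_{0j}|\max_{2\le l\le L}|m^j_l-V_j(l)|.
\]

\begin{lem}\label{contr}
For every sufficiently small $h$, there is a constant $K_2=K_2(K_1,R,k,h)$ with the following property. Suppose that
\begin{gather}
\max_l|y_l^j-G_j(lh)|\le\gamma_j,\quad\omega_j\le\gamma_j\ \text{ for all }j,\qquad\sum_j\beta_{0j}^2\omega_j\le R^2\gamma_*,\label{c1}\\
\sum_j|\beta_{0j}|^k\min\{|\beta_{0j}|,\gamma_j\}\le3R^k\gamma_*,\qquad(K_2\gamma^*)^k\le K_2\gamma_*.\label{c2}
\end{gather}
Then the final $b$ is shrunken, $E_j\le KK_2\gamma_j$ for all $j$, and $\Delta(b)\le KK_2\gamma_*$.
\end{lem}
\begin{proof}
By (\ref{c2}), $\gamma^*\le1/K_2$. Taking $K_2$ large, we may therefore use Section 3. By (\ref{b3}) at $z=1$, we may also assume that $|\hat\psi_j'(\beta_{0j})-\psi_j'(\beta_{0j})|\le K_2\gamma_j/2$. Consider the following statements about round $\nu$:
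\begin{align}
&|w_{jl}-G_j^{(l)}(0)|\le\eta_j(\nu)/2\quad\text{for all }j\text{ and }1\le l\le L;\label{s1}\\
&\text{after the round, $b$ is shrunken and }E_j\le K^*\eta_j(\nu)\text{ for all }j.\label{s2}
\end{align}

{\it Step A: (\ref{s1}) implies (\ref{s2}), with $K^*$ depending only on $K_1,R,k$.} Write $\eta=\eta_j(\nu)$. Since $G_j'(0)=\psi_j'(\beta_{0j})$, the vector $\beta_0$ is feasible in Step 2. In each side of the feasible box, the selector takes the point nearest to $0$. So $b$ is shrunken, and (\ref{b1}) gives $|b_j-\beta_{0j}|\le K\eta$.

We show by induction on $l$ that $|b_j||m^j_l-V_j(l)|\le K\eta$. Regard $\hat G_j^{(l)}(0)$ as a function of $(m^j_2,\dots,m^j_l)$, given by (\ref{der}). At $(V_j(2),\dots,V_j(l))$ it is within $K\eta$ of $w_{jl}$, by (\ref{b2}), (\ref{b3}) and (\ref{s1}). Its Lipschitz constant is at most $K|b_j|$, since $\hat g_j=\cO(|b_j|)$. So it stays within $K\eta$ of $w_{jl}$ when all arguments but the last are replaced by their updated values. In the last argument it is affine, with slope of absolute value
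\[
\hat f_j(l,b_j)\,|\hat\psi_j'(lb_j)-\hat\psi_j'(b_j)|\ge c|b_j|.
\]
As $V_j(l)\in[1,\bar m]$, the minimizer in Step 3 satisfies the claimed bound. Finally $|\beta_{0j}|\le|b_j|+K\eta$, which gives (\ref{s2}). We take $K^*\ge R\bar m$, so that (\ref{s2}) also holds for the initial state, with $\nu=0$.

{\it Step B: (\ref{s2}) for $\nu$ implies (\ref{s1}) for $\nu+1$.} By (\ref{s2}),
\[
\delta_j\le K^*K_2\min\{|\beta_{0j}|,\gamma_j\}+K^*2^{-\nu}.
\]
Together with (\ref{c1}) and (\ref{c2}), this gives
\begin{equation}\label{del}
\Delta(b)\le K\{K_2\gamma_*+(K_2\gamma^*)^k+2^{-\nu}\}\le K(K_2\gamma_*+2^{-\nu}).
\end{equation}
By Lemma \ref{key}, $\hat V_j-V_j=\cO(e_j)$ with $e_j:=\max_l|m^j_l-V_j(l)|+\Delta(b)$. Apply Lemma \ref{curve} with
\[
a_0=|\beta_{0j}|,\qquad a_1=\delta_j+\omega_j+e_j,\qquad a_2=\delta_j+\omega_j+|\beta_{0j}|e_j.
\]
We obtain $\|G_j-\hat G_j\|_{(L+1)}\le K\{E_j+\omega_j+\Delta(b)\}\le K\eta_j(\nu)$. Since $\eta_j(\nu)\le2\eta_j(\nu+1)$, Lemma \ref{int} with $e=G_j-\hat G_j$ shows that in round $\nu+1$,
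\[
|w_{jl}-G_j^{(l)}(0)|\le Kh^{-L}\gamma_j+Kh\,\eta_j(\nu+1).
\]
Choose $h$ with $Kh\le1/4$, and then $K_2\ge4Kh^{-L}$. This gives (\ref{s1}).

By induction, (\ref{s2}) and (\ref{del}) hold in every round. In the last round, $2^{-\nu}\le1/n\le\gamma_*$.
\end{proof}

From now on, $h$ and $K_2$ are chosen as in Lemma \ref{contr}. The next theorem gives the $l_q$ consistency without sparsity.

\begin{thm}\label{main}
For every $\epsilon>0$, there are constants $K_3,K_4$, depending only on $K_1,R,\epsilon$, with the following property. Suppose that Assumption \ref{as} holds and that $\lambda\le1/K_4$. Take $k=2$ and $\gamma_j=K_3\lambda$. Then, with probability at least $1-\epsilon$, $\hat\beta$ is shrunken and
\[
|\hat\beta_j-\beta_{0j}|\le\min\{|\beta_{0j}|,K_4\lambda\}\qquad\text{for all }j.
\]
In particular, on this event,
\[
\|\hat\beta-\beta_0\|_q\le R^{2/q}(K_4\lambda)^{1-2/q},\qquad2\le q\le\infty.
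\]
\end{thm}
\begin{proof}
Apply Lemma \ref{prob}, with $\epsilon/2$, to the coordinate vectors, taking $x$ to be a large multiple of $\log p$. A union bound gives (\ref{c1}) for large $K_3$. The tolerances are equal, so (\ref{c2}) holds once $K_2K_3\lambda\le1$. Lemma \ref{contr} gives the first assertion. The second follows from $\sum_j\min\{|\beta_{0j}|,K_4\lambda\}^q\le R^2(K_4\lambda)^{q-2}$.
\end{proof}

If $\beta_0$ happens to have $S$ non-zero components, the same estimator has $l_q$ error at most $K_4S^{1/q}\lambda$ for every $q\ge1$, with no restriction on $S$.

For a given coefficient, a second run removes the factor $\sqrt{\log p}$.

\begin{thm}\label{rootn}
Let $0<\zeta<1$ and $\epsilon>0$, and fix an index $j_0$. Suppose that Assumption \ref{as} holds and that $\log p\le n^\zeta$. Let $\hat\beta$ be the estimator of Theorem \ref{main} for $\epsilon/2$. Let $\tilde\beta$ be the result of a second run on the same data, with the smallest $k$ such that $(k-1)(1-\zeta)>1$, and with
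\[
\gamma_{j_0}=\frac{K_5}{\sqrt n},\qquad
\gamma_j=K_5\min\Big\{\lambda,\frac{R}{|\hat\beta_j|\sqrt n}\Big\}\quad(j\ne j_0).
\]
There are constants $K_5,K_6$, depending only on $K_1,R,\zeta,\epsilon$, such that for $n\ge K_6$,
\[
P\big(\sqrt n\,|\tilde\beta_{j_0}-\beta_{0j_0}|>K_6\big)\le\epsilon.
\]
\end{thm}
\begin{proof}
We work on the event of Theorem \ref{main}. There $|\hat\beta_j|\le|\beta_{0j}|\le R$, so $\gamma_*=K_5/\sqrt n$. For $j\ne j_0$, the tolerance $\gamma_j$ is at least the deterministic number $K_5\min\{\lambda,R/(|\beta_{0j}|\sqrt n)\}$.

Apply Lemma \ref{prob}, with $\epsilon/4$, to these deterministic numbers. The probability that $\Omega_n$ occurs and one of the first two bounds in (\ref{c1}) fails is at most
\[
Ke^{-x}+K\sum_j\exp\big(-x\min\{\log p,R^2/\beta_{0j}^2\}\big)\le K(e^{-x}+p^{1-x}+x^{-1}),
\]
where $x$ is proportional to $K_5^2$. By Markov's inequality, the third bound fails with probability at most $K/K_5$. For large $K_5$, these probabilities sum to at most $\epsilon/4$.

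We turn to (\ref{c2}). Our choice of $k$ gives $k\ge3$ and $\lambda^{k-1}=o(n^{-1/2})$. If $|\beta_{0j}|\ge2K_4\lambda$, then $|\hat\beta_j|\ge|\beta_{0j}|/2$. These indices contribute at most
\[
2R\gamma_*\sum_j|\beta_{0j}|^{k-1}\le2R^k\gamma_*
\]
to the sum in (\ref{c2}). The other indices contribute at most $R^2(2K_4\lambda)^{k-1}=o(\gamma_*)$. Also, $(\gamma^*)^k\le(K_5\lambda)^k=o(\gamma_*)$. Hence (\ref{c2}) holds for large $n$, and Lemma \ref{contr} applies.
\end{proof}

We next allow correlated covariates. The only matrix factor in the bound is the diagonal of the inverse covariance.

\begin{thm}\label{corr}
Let $Z=A\xi$ with a known invertible matrix $A$, and put $\Sigma:=AA^T$. Suppose that $\xi$ satisfies Assumption \ref{as} $(i)$ with unit variances, that $\beta_0^T\Sigma\beta_0\le R^2$, and that Assumption \ref{as} $(iii)$ holds. For every $\epsilon>0$, there are an estimator $\check\beta$ and a constant $K_7=K_7(K_1,R,\epsilon)$ such that, if $\lambda\le1/K_7$, then with probability at least $1-\epsilon$,
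\[
|\check\beta_j-\beta_{0j}|\le\min\Big\{|\beta_{0j}|,\ K_7\lambda\sqrt{(\Sigma^{-1})_{jj}}\Big\}\qquad\text{for all }j.
\]
\end{thm}
\begin{proof}
We use $\xi=A^{-1}Z$ as the covariate vector. Its coefficient is $\theta:=A^T\beta_0$, and $\|\theta\|_2\le R$. We have $\beta_{0j}=\sqrt{(\Sigma^{-1})_{jj}}\,a^T\theta$, where $a$ is the normalized $j$-th column of $A^{-1}$. It is therefore enough to estimate $\mu:=a^T\theta$ for $p$ given unit vectors $a$.

Run the procedure of Theorem \ref{main}, and consider its final state. Let $K'$ denote constants that may also depend on $h$ and $\epsilon$. By Lemmas \ref{prob} and \ref{contr}, the following hold with probability at least $1-\epsilon$: the vector $b$ is shrunken, and
\[
E_j,\quad\omega_j,\quad\Delta(b),\quad|a^T(y_l-G(lh))|
\]
are at most $K'\lambda$ for all $j$, for $l=1,2$, and for all $p$ vectors $a$.

Put $G_0:=\cG[\Phi_0,z\Phi_0]$ and $u_j(z,x):=g_j(z,x)-xzf_j(z,x)$. Since $\cG$ is linear in its second argument,
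\[
a^TG=\mu G_0+\sum_ja_jQ_j,\qquad Q_j:=\cG[\Phi_0,u_j(\cdot,\theta_j)V_j].
\]
The variances equal one, so $u_j$ and $\partial_xu_j$ vanish at $x=0$. Hence $u_j=\cO(x^2)$ and $\partial_xu_j=\cO(|x|)$. Define $\hat u_j$ from $\hat f_j,\hat g_j$ in the same way, and put $\hat Q_j:=\cG[\hat f_j(\cdot,b_j)\hat V_j,\hat u_j(\cdot,b_j)\hat V_j]$. With $e_j$ as in the proof of Lemma \ref{contr}, Lemma \ref{curve} and (\ref{b3}) give
\[
|\hat Q_j-Q_j|\le K|\theta_j|(\delta_j+\omega_j+|\theta_j|e_j)\le K'|\theta_j|\lambda.
\]
Since $\sum_j|a_j\theta_j|\le R$, the numbers $\tilde y_l:=a^Ty_l-\sum_ja_j\hat Q_j(lh)$ satisfy
\[
|\tilde y_l-\mu G_0(lh)|\le K'\lambda,\qquad l=1,2.
\]

For $m$ in a grid of $[1,\bar m]$ with mesh $\lambda$, put $\Phi^m:=\hat V[\{1,\dots,p\},b,m]$ and $G^m:=\cG[\Phi^m,z\Phi^m]$. Choose $(\hat\mu,m)$ to minimize $|\hat\mu|$ subject to
\[
|\tilde y_l-\hat\mu G^m(lh)|\le K''\lambda,\qquad l=1,2.
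\]
If the constant $K''$ is large, Lemmas \ref{curve} and \ref{key} show that $\mu$ is feasible together with the grid point nearest to $\Phi_0(2)$. For that grid point, the feasible values of $\hat\mu$ form an interval, so either $\hat\mu=0$ or $0<|\hat\mu|\le|\mu|$.

Put $e:=\mu G_0-\hat\mu G^m$ and $E_0:=|\mu-\hat\mu|+|\mu||m-\Phi_0(2)|$. The same lemmas give
\[
\|e\|_{(3)}\le KE_0+K'\lambda,\qquad e'(0)=\mu-\hat\mu,\qquad e''(0)=\hat\mu m-\mu\Phi_0(2).
\]
Lemma \ref{int} with $I=0$ then yields
\[
E_0\le K\{|e'(0)|+|e''(0)|\}\le K'\lambda+KhE_0.
\]
We may assume that $h$ was chosen with $Kh\le1/2$. Then $|\hat\mu-\mu|\le2K'\lambda$. Take the point of $[\hat\mu-2K'\lambda,\hat\mu+2K'\lambda]$ nearest to $0$. It lies between $0$ and $\mu$, and within $4K'\lambda$ of $\mu$. Multiplying it by $\sqrt{(\Sigma^{-1})_{jj}}$ gives $\check\beta_j$.
\end{proof}

\section{Lower bounds}
In this section we take $K_1\ge100$ and $R\ge2$, and $K,c$ denote absolute constants. Infima are over all estimators, and suprema are over all models satisfying Assumption \ref{as}. Part $(ii)$ below uses the nearly uninformative direction found by Hahn (1994).

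\begin{thm}\label{lower}
\begin{description}
\item[$(i)$] If $n$ is large and $n^2\le p\le e^n$, then for all $1\le q\le\infty$,
\[
\inf_{\tilde\beta}\sup P\big(\|\tilde\beta-\beta_0\|_q\ge c\lambda^{1-2/q}\big)\ge\tfrac12.
\]
For $p>e^n$, the same holds with $\lambda$ replaced by $1$.
\item[$(ii)$] There is a constant $K$ such that, if $\log p\ge Kn$, then for every $x>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\sup P\big(\sqrt n\,|\tilde\beta_1-\beta_{01}|\ge x\big)\ge\tfrac13.
\]
\end{description}
\end{thm}
\begin{proof}
$(i)$ Take Rademacher covariates, $\alpha_0=1$ and $C=1$. By symmetry, $P(D=1)\ge1/4$. Censoring can only decrease the Kullback--Leibler divergence. So for $\|\beta-\beta'\|_2\le1$, the divergence for one observation is at most
\[
E[e^{Z^T(\beta'-\beta)}-1-Z^T(\beta'-\beta)]\le e^{\|\beta-\beta'\|_2^2/2}-1\le\|\beta-\beta'\|_2^2.
\]
Put $s:=\lfloor\lambda^{-2}\rfloor$, and form $s$ blocks of $M:=\lfloor p/s\rfloor$ coordinates. Consider the vectors with one entry $c_1\lambda$ in each block and zeros elsewhere. A greedy choice gives at least $(\sqrt M/2)^s\ge p^{s/5}$ such vectors, any two of which differ in at least $s/2$ blocks. Their $l_q$ distances are at least $c_1\lambda s^{1/q}$, and the divergences for the whole sample are at most $2c_1^2s\log p$. For small $c_1$, Fano's inequality gives the bound. For $p>e^n$, use only the first $\lfloor e^n\rfloor$ coordinates.

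$(ii)$ We first construct a frailty model $P_\varepsilon$. Let $Z^1$ be Bernoulli$(1/2)$ and $C=1$. Let $W$ be independent of $Z^1$, with density $1+\varepsilon\phi$ on $[1,2]$, where $\phi$ is bounded and has integral zero. Let the cumulative hazard given $Z^1=a$ and $W$ be
\[
W(2e^\varepsilon)^a\,t\{1+\varepsilon\log_2(t+\kappa)\},\qquad0<\kappa<1.
\]
Put $S(s):=\int_1^2e^{-sw}dw$ and $S_\phi(s):=\int_1^2e^{-sw}\phi(w)dw$. At $\varepsilon=0$, the derivative of $P_\varepsilon(T>t\mid Z^1=a)$ in $\varepsilon$ is
\begin{equation}\label{score}
S_\phi(s)+sS'(s)\{a+\log_2(t+\kappa)\},\qquad s=2^at.
\end{equation}

The functions $S_\phi'$ are dense in $C[0,2]$. Indeed, if a signed measure $\mu$ annihilates them, then the entire function $w\int e^{-sw}d\mu(s)$ is constant on $[1,2]$. It vanishes at $w=0$, so it vanishes identically, and $\mu=0$. We can therefore make $S_\phi$ arbitrarily close in $C^1[0,2]$ to $-sS'(s)\log_2(s+\kappa)$. With this function in place of $S_\phi$, (\ref{score}) is zero for $a=0$, and for $a=1$ it is
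\[
2tS'(2t)\log_2\frac{2t+2\kappa}{2t+\kappa}.
\]
As $\kappa\to0$, the derivative of this expression in $t$ tends to zero in $L^2[0,1]$, by bounded convergence. Under $P_0$, the density of an observed failure and the probability of censoring are bounded below. Hence, for any $\iota>0$, we can choose $\kappa$ and $\phi$ so that the laws of $(X,D,Z^1)$ satisfy $\chi^2(P_\varepsilon,P_0)\le\iota\varepsilon^2$ for small $\varepsilon$. Take $\varepsilon=2x/\sqrt n$ and $\iota$ small. The two laws of the sample are then within $1/4$ in total variation.

Now we hide $W$ among the observed covariates. Give half of $Z^2,\dots,Z^p$ the law of $\log W$ under $P_0$, and the rest its law under $P_\varepsilon$. For each hypothesis, put the coefficient $1$ on a uniformly chosen covariate of the corresponding half. The first coefficient is $\log2$ or $\log2+\varepsilon$, the others are zero, and the baseline is as above. For large $n$, these models satisfy Assumption \ref{as}.

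Compare each mixture with the corresponding frailty model, in which $Z^2,\dots,Z^p$ are independent noise. The likelihood ratio is an average of at least $(p-2)/2$ terms. Given $(X_i,D_i,Z^1_i)_{i\le n}$, these terms are independent with mean one. They are bounded by $e^{K_0n}$ for an absolute constant $K_0$, since for large $n$ all hazards lie between two positive absolute constants. The variance of the likelihood ratio thus tends to zero if $\log p\ge(K_0+1)n$. The two mixtures are then within $1/4+o(1)$ in total variation, and the two-point testing bound finishes the proof.
\end{proof}

Finally, we show that a new estimator is needed, and that some restriction on both the censoring and the design is necessary. For linear regression, the obstacle posed by an unknown covariance is studied by Bradic {\it et al}.\ (2022).

\begin{prop}\label{fail}
Suppose that $p/n^2\to\infty$.
\begin{description}
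\item[$(i)$] There are models satisfying Assumption \ref{as} in which, for every $\gamma\ge K\lambda$, the selector (\ref{ds}) satisfies $P(\|\hat\beta^{DS}-\beta_0\|_\infty\ge c)\to1$. This covers the choice of $\gamma$ in Fujimori and Nishiyama (2016).
\item[$(ii)$] If $C$ is only assumed independent of $T$ given $Z$, then no estimator of $\beta_{01}$ is uniformly consistent, even for $Z\sim N(0,I_p)$.
\item[$(iii)$] The same holds if $C$ is constant and $Z\sim N(0,\Sigma)$, with $\Sigma$ unknown and its eigenvalues in $[1/4,1]$.
\end{description}
\end{prop}
\begin{proof}
Let the covariates be Rademacher or standard normal. Draw $\vartheta\sim N(0,I_{p-1}/(p-1))$, and put $W_i:=(Z_i^2,\dots,Z_i^p)\vartheta$. Then $P(\|\vartheta\|_2^2\le2)\to1$. Given the covariates, $(W_1,\dots,W_n)$ is centered normal. The expected squared Frobenius distance of its covariance from $I_n$ is at most $2n^2/(p-1)$. By Pinsker's inequality, we may treat the $W_i$ as independent standard normal variables, independent of the covariates, at a cost of $o(1)$ in total variation. We do so below, and then pass to a fixed $\vartheta$ by averaging.

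$(i)$ Take Rademacher covariates, $\beta_0=(1,\sigma\vartheta)$, $\alpha_0=1$ and $C=1$. The hazard given $Z^1=\pm1$ is $h_\pm(t)=e^{\pm1}\bar r(e^{\pm1}t)$, where
\[
\bar r(s):=E[e^{\sigma W}\exp(-se^{\sigma W})]\big/E[\exp(-se^{\sigma W})].
\]
This function is strictly decreasing, and it tends to one uniformly on $[0,e]$ as $\sigma\to0$. Fix a small $\sigma>0$, so that $1<h_+/h_-<e^2$ on $(0,1]$. With $s_\pm(t):=P(X\ge t,Z^1=\pm1)$, the first component of $U_n(b,0,\dots,0)$ converges in probability to
\[
\int_0^1\frac{2s_+s_-(e^{-b}h_+-e^bh_-)}{s_+e^b+s_-e^{-b}}\,dt.
\]
The limit is positive at $b=0$ and negative at $b=1-c$ for some $c>0$. With probability tending to one, that component therefore has a root $\hat b\in(0,1-c)$.

At $(\hat b,0,\dots,0)$, the other components equal $n^{-1}\sum_iZ_i^j\hat M_i$. The martingale residuals $\hat M_i$ are independent of these covariates and are bounded by $1+e^2n/\bar Y(1)$. By Hoeffding's inequality, all these components are at most $K\lambda$ in absolute value, with probability tending to one. The point is then feasible, and $|\hat\beta^{DS}_1|\le\|\hat\beta^{DS}\|_1\le1-c$.

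$(ii)$ Take normal covariates, $\beta_0=\pm(1/2,\vartheta)$ and $\alpha_0=1_{[1,2]}$. Let $C=2$ with conditional probability $\exp\{-(Z^1+W)^2/2\}$, and $C=1/2$ otherwise. If $\|\vartheta\|_2^2\le2$, then $P(C=2)\ge1/2$ and $P(D=1)\ge1/8$. Given $Z$ and $C=2$, the variable $W$ is $N(-Z^1/2,1/2)$. The linear predictor $\pm(W+Z^1/2)$ is thus $N(0,1/2)$ for either sign. The data have the same law in both cases, while $\beta_{01}=\pm1/2$.

$(iii)$ In the model of $(ii)$, the individuals with $C=2$ have covariance $(I_p+aa^T)^{-1}$, where $a=(1,\vartheta)$. A sample of size $3n$ contains $n$ of them with probability tending to one. A uniformly consistent estimator applied to these individuals would contradict the argument for $(ii)$.
\end{proof}

Our constants are not optimized, and the tuning constants depend on $K_1$ and $R$. We have not derived a limit distribution. The exact rate for a single coefficient also remains open when $\log p$ lies between $n^{1-o(1)}$ and $Kn$.

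\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Antoniadis, A., Fryzlewicz, P. and Letu\'e, F. (2010). The Dantzig selector in Cox's proportional hazards model. {\it Scand. J. Statist.} {\bf 37}.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.} {\bf 50}. arXiv:1802.09117.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} {\bf 35}.
\item Cox, D. R. (1972). Regression models and life-tables. {\it J. Roy. Statist. Soc. B} {\bf 34}.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. {\it Rev. Econom. Stud.} {\bf 49}.
\item Fan, Y., Gao, L., Li, D. and Lv, J. (2026). HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards. arXiv:2606.14132.
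\item Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. {\it J. Roy. Statist. Soc. B} {\bf 79}.
\item Fujimori, K. and Nishiyama, Y. (2016). The $l_q$ consistency of the Dantzig selector for Cox's proportional hazards model. arXiv:1605.04059.
\item Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. {\it Rev. Econom. Stud.} {\bf 61}.
\item Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. {\it Econometrica} {\bf 67}.
\item Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. {\it Ann. Statist.} {\bf 41}.
\item Ishwaran, H. (1996). Identifiability and rates of estimation for scale parameters in location mixture models. {\it Ann. Statist.} {\bf 24}.
\item Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. {\it Ann. Statist.} {\bf 32}.
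\item Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. {\it J. Roy. Statist. Soc. B} {\bf 57}.
\item Nishiyama, Y. (2026). Oracle high-dimensional $M$-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.
\item O'Donnell, R. and Servedio, R. A. (2011). The Chow parameters problem. {\it SIAM J. Comput.} {\bf 40}.
\item Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. {\it Econometrica} {\bf 71}.
\item Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. {\it Biometrika} {\bf 73}.
\item Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. {\it Statist. Med.} {\bf 16}.
\item Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
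\item Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. {\it Statist. Sinica} {\bf 31}.
\item Zhou, X., Carbonetto, P. and Stephens, M. (2013). Polygenic modeling with Bayesian sparse linear mixed models. {\it PLoS Genet.} {\bf 9}.
\end{list}}
\end{document}
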